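\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{\Large\bf Blind Laplace deconvolution on the basis of a single curve of particle counts: the minimax risk and the optimal dose}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Laplace deconvolution when the kernel is neither known nor observed. The data are $n$ noisy readings of the number of particles in a compartment, such as a tissue voxel in perfusion imaging. Their mean is the convolution of an unknown inflow with the unknown survival function of the sojourn times, and it determines neither factor. We show that both can be recovered from a single curve, because the fluctuations of the count carry the missing information. We find the minimax risk, up to constants, for the survival function and for the total inflow, at every dose $N$, every noise level $\sigma$ and every $n\ge 50$.

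The risk is not monotone in the dose. At low dose and moderate noise, the blind estimator attains the rate that is optimal for a known kernel. The risk then stays at its minimum over a wide range of doses. Beyond an explicit threshold, the roughness of the mean curve hides the fluctuations and no estimator is consistent. The lower bounds are proved for the count process itself, without Gaussian approximation. We also show that several curves with a common inflow make the problem well posed for arbitrary bounded kernels.
\end{abstract}

\section{Introduction}

Consider the counting model
\begin{equation}\label{model}
y(t_i)=X(t_i)+\sigma\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
where $X(t)$ is the number of particles present at time $t$ in a compartment that is empty at time zero. Particles arrive according to a Poisson process with intensity $Ng(t)$ and stay for independent times with distribution function $F$. The errors $\varepsilon_i$ are i.i.d.\ standard normal and independent of the particles. We call $N$ the dose. With $f=1-F$, the mean of $X(t)$ is $Nq(t)$, where
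\begin{equation}\label{volterra}
q(t)=(g*f)(t)=\int_0^t g(t-\tau)f(\tau)\,d\tau .
\end{equation}
Both $g$ and $f$ are unknown. Our objective is to estimate $f$ and the total inflow $\Lambda=\int_0^1g$.

Comte, Cuenod, Pensky and Rozenholc (2017) derive their model of Dynamic Contrast Enhanced (DCE) imaging from particles with independent sojourn times. They retain the mean \eqref{volterra}, and they take for $g$ a curve measured in the aorta. The true inflow of a voxel is a distorted version of that curve, and the distortion is a well known source of bias (Calamante, Gadian and Connelly, 2000). One would therefore like to do without the kernel. The mean curve does not allow this: if $k$ vanishes on $[0,1/2]$, then
\begin{equation}\label{ambiguity}
(g+g*k)*(f-f*k)=g*f\quad\text{on }[0,1].
\end{equation}
We ask whether the part of the data that \eqref{volterra} discards resolves this ambiguity, and at what price. We first review the related work.

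\subsection*{Deconvolution of the mean curve}

When $q$ is observed with independent errors and $g$ is known, Abramovich, Pensky and Rozenholc (2013) obtained the minimax rates. They depend on the smoothness of $f$ and on the order $r$ of the kernel at the origin. Comte {\it et al.} (2017) proposed a Laguerre method that needs only samples of $g$. Vareschi (2015) allowed these observations of $g$ to be noisy, and Benhaddou, Pensky and Rajapakshage (2019) treated many voxels jointly. All these methods need data on the kernel. Blind methods in tracer kinetics, such as those of Riabkov and Di Bella (2002), combine several tissue curves with a compartment model for $f$.

\subsection*{Infinite-server queues}

The process $X$ is the occupancy of an $M_t/G/\infty$ queue. The use of its fluctuations goes back to Smoluchowski, and it underlies fluorescence correlation spectroscopy (Magde, Elson and Webb, 1972). For a stationary queue observed over a long time, $F$ can be estimated from the autocovariance; see Pickands and Stine (1997), Bingham and Pitts (1999) and Goldenshluger (2016). The likelihood of the sampled process is not tractable, and the lower bounds in the last paper are proved for a Gaussian analogue. The closest work to ours is Goldenshluger and Koops (2019). They consider a known time-varying arrival rate and repeated curves, deconvolve the mean, and obtain upper bounds. We know of no earlier minimax theory for a single sampled curve with an unknown time-varying inflow.

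\subsection*{Estimation of variance functions}

Two effects that we meet are known in Gaussian models. Measurement noise lowers the effective sample size for estimating a volatility (Gloter and Jacod, 2001; Munk and Schmidt-Hieber, 2010), and one copes with it by averaging over blocks (Jacod {\it et al.}, 2009). An unknown rough mean obstructs the estimation of a variance function (Hall and Carroll, 1989; Wang, Brown, Cai and Levine, 2008). We borrow block averaging from the first line of work. From the second we borrow the idea of hiding a change of variance in a random mean.

\subsection*{Current methodology}

The mean of a short increment of $X$ is the inflow minus the outflow. Its variance is approximately their sum. Hence one curve contains an estimate of the kernel, even when so many particles enter and leave between two frames that no single event is visible. We turn this observation into an estimator and prove that it is minimax.

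To illustrate the result, let $f$ and $g^{(r-1)}$ have $s$ derivatives, put $a=s+r-1$ and $\nu=2a+1$, and let $\sigma\le1$. The minimax integrated squared risk for $f$ is then of order
\begin{equation}\label{headline}
\min\Big\{1,\ N^{-2s/\nu}+n^{-2s/\nu}+\big(N/n^{\nu}\big)^{2s/a}\Big\}.
\end{equation}
The first term is present even if the kernel is known. The second is the price of reading the kernel from $n$ increments. The third increases with the dose, so that too many particles make the problem unsolvable. Theorems \ref{th:upper} and \ref{th:lower} give the rate for every $\sigma$.

The main difficulty is the lower bound, which must hold uniformly in $N$. The sampled count is neither Gaussian nor Markov, and its distribution involves a sum over all pairings of arrivals with departures. We avoid the likelihood. Instead, we write the derivative of an expectation along the ambiguity \eqref{ambiguity} in terms of operators that add one particle. Algebraic identities between these operators cancel the leading terms, and the rest is bounded by Poisson calculus.

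The paper is organized as follows. Section \ref{sec:est} constructs the estimators and bounds their risk. Section \ref{sec:lower} gives the matching lower bounds and their consequences. Section \ref{sec:dce} returns to perfusion imaging and treats several voxels. Section \ref{sec:disc} is a discussion, and Section \ref{sec:proofs} contains the proofs.

\section{Laplace deconvolution via the fluctuations of the count}\label{sec:est}

\subsection{Notations and assumptions}

All functions are considered on $[0,1]$. We write $\|u\|_p$ for the $L^p$ norm, $\|u\|_{k,4}=\max_{j\le k}\|u^{(j)}\|_4$ for the norm of the Sobolev space $W^{k,4}$, and $|v|$ for the Euclidean norm of a vector. We put $Ju=1*u$. Fix integers $s,r\ge1$ and a number $L\ge 1$, and let
\[
a=s+r-1,\qquad \nu=2a+1 .
\]
Positive constants $c,C$ depend only on $s,r,L$, and $\asymp$ denotes equality up to such constants. Throughout, $N\ge1$, $n\ge50$ and $\sigma\ge0$. We assume the following.

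\begin{itemize}
\item[{\bf (A1)}] $f$ is nonnegative and nonincreasing, $f(0)=1$ and $\|f\|_{s,4}\le L$.
\item[{\bf (A2)}] $g$ is nonnegative, $g^{(j)}(0)=0$ for $j\le r-2$, $g^{(r-1)}(0)\ge1/L$ and $\|g\|_{a,4}\le L$.
\end{itemize}
Denote these two classes by $\cF$ and $\cG$. Both are convex and compact in $L^2$. The number $r$ is the order of the kernel, as in Comte {\it et al.} (2017). Nothing is assumed about the zeros of its Laplace transform.

The rates involve the quantities
\begin{equation}\label{defs}
\omega=\frac{\sqrt{nN}}{\sigma},\qquad K=\min(n,N,\omega),\qquad
H(w)=\frac1w+\frac{w^3}{\omega^4},\qquad D(w)=\frac{N}{w^{\nu}},
\end{equation}
with $\omega=\infty$ if $\sigma=0$. Above the frequency $\omega$, the measurement noise exceeds the particle noise. The number $K$ is an effective sample size.

\subsection{The inflow, the outflow and their estimators}\label{sec:blocks}

Particles leave the compartment at the rate $Nd(t)$, where $d=g*F'$. Note that $q'=g-d$. We estimate $g-d$ and $g+d$ separately.

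Choose $w$ with $a+2\le w\le n\wedge N$ and $H(w)\le1$. Let $b=\lfloor n/w\rfloor$ and $\ell=b/n$, so that $1/(2w)\le\ell\le1/w$. Let $\bar y_j$ be the average of the $y(t_i)$ with $jb<i\le(j+1)b$, and write $\Delta\bar y_j=\bar y_{j+1}-\bar y_j$. For $0\le j\le j_*=\lfloor n/b\rfloor-a-2$, put
\[
Z_j=\Delta^{a+1}\bar y_j=\sum_i\alpha_{ji}\,y(t_i),\qquad
\kappa_j(t)=\sum_i\alpha_{ji}\,1\{t_i\ge t\},\qquad
\lambda=\ell^{-1}\int\kappa_j^2 ,
\]
where $\alpha_{ji}$ are the weights of this linear filter. The number $\lambda$ does not depend on $j$. Define
\begin{equation}\label{UV}
U_j=\frac{Z_j^2-\sigma^2\sum_i\alpha_{ji}^2}{N\lambda\ell},\qquad
V_j=\frac{\Delta\bar y_j}{N\ell}.
\end{equation}
Let $U$ and $V$ be the step functions equal to $U_j$ and $V_j$ on $B_j$, where $B_j=[j\ell,(j+1)\ell)$ for $j<j_*$ and $B_{j_*}=[j_*\ell,1]$.

Finally, let $h=1/\lfloor H(w)^{-1/\nu}\rfloor$. Denote by $P_h$ the orthogonal projection onto functions that are polynomials of degree less than $a$ on each of the $1/h$ equal subintervals of $[0,1]$.

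\begin{proposition}\label{prop:UV}
Under {\bf (A1)} and {\bf (A2)},
\begin{gather}
\EE\|P_hU-(g+d)\|_2^2+\EE\|P_hV-(g-d)\|_2^2\le C\big[H(w)^{2a/\nu}+D(w)^2\big],\label{riskUV}\\
\EE\Big(\frac12\int_0^1(U+V)-\Lambda\Big)^2\le C\big[H(w)+D(w)^2\big].\label{riskL}
\end{gather}
\end{proposition}

Thus $H(w)$ is a variance, and $D(w)$ is the bias caused by the part of the mean curve that survives the differencing.

\subsection{The risk of the estimator}

We recover $g$ and then $f$ by two convex least squares problems:
\begin{equation}\label{est}
\hat g=\arg\min_{u\in\cG}\big\|u-\tfrac12P_h(U+V)\big\|_2,\qquad
\hat f=\arg\min_{u\in\cF}\big\|(\hat g*u)'-P_hV\big\|_2 .
\end{equation}
We also set $\hat\Lambda=\frac12\int_0^1(U+V)$. The choice of $w$ is governed by
\begin{equation}\label{eta}
\eta_\gamma=\min\Big\{1,\ \min_{1\le w\le n\wedge N}\big[H(w)^\gamma+D(w)\big]\Big\},\qquad 0<\gamma\le1/2 .
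\end{equation}

\begin{lemma}\label{lem:eta}
One has
\begin{equation}\label{etaexp}
\eta_\gamma\asymp\min\bigg\{1,\ K^{-\gamma}+\frac{N}{n^\nu}+\Big(\frac{N^3}{\omega^{4\nu}}\Big)^{\gamma/(\nu+3\gamma)}\bigg\}.
\end{equation}
\end{lemma}

We use the minimizing $w$ in \eqref{eta}, with $\gamma=a/\nu$ for $\hat f$ and $\gamma=1/2$ for $\hat\Lambda$. If that $w$ is less than $a+2$, or if $\eta_\gamma=1$, we use a fixed element of $\cF$ or of $[0,L]$ instead.

\begin{theorem}\label{th:upper}
Uniformly over $f\in\cF$ and $g\in\cG$,
\[
\EE\|\hat f-f\|_2^2\le C\,\eta_{a/\nu}^{2s/a},\qquad
\EE(\hat\Lambda-\Lambda)^2\le C\,\eta_{1/2}^2 .
\]
\end{theorem}

\section{Lower bounds for the risk and optimality of the estimator}\label{sec:lower}

\subsection{The minimax risk}

None of the three terms in \eqref{etaexp} is an artifact of the method.

\begin{theorem}\label{th:lower}
Let $L\ge L_0(s,r)$. For all $N\ge1$, $n\ge50$ and $\sigma\ge0$,
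\[
\inf_{\tilde f}\sup_{f\in\cF,\,g\in\cG}\EE\|\tilde f-f\|_2^2\ge c\,\eta_{a/\nu}^{2s/a},\qquad
\inf_{\tilde\Lambda}\sup_{f\in\cF,\,g\in\cG}\EE(\tilde\Lambda-\Lambda)^2\ge c\,\eta_{1/2}^2 ,
\]
where the infima are over all estimators based on \eqref{model}. Moreover, if the kernel is known to be $g_0(t)=t^{r-1}/(r-1)!$, the minimax risk over $\cF$ is at least $cN^{-2s/\nu}$.
\end{theorem}

Together, the two theorems determine both minimax risks up to constants. In the rest of this section $L\ge L_0(s,r)$.

\subsection{Consistency and the choice of the dose}

The following criterion is read off from \eqref{etaexp}.

\begin{corollary}\label{cor:cons}
Along a sequence of values of $(N,n,\sigma)$, a uniformly consistent estimator of $f$ exists if and only if
\[
N\to\infty,\qquad N=o(n^\nu),\qquad \sigma^2=o\big(nN^{1-3/(2\nu)}\big).
\]
The same conditions are necessary and sufficient for $\Lambda$.
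\end{corollary}

If $\sigma^2\le\max(n/N,N/n)$, then $K=n\wedge N$. Taking $w=K$ in \eqref{eta} shows that the last term of \eqref{etaexp} can be dropped, and we obtain the next statement.

\begin{corollary}\label{cor:dose}
Let $\sigma^2\le\max(n/N,N/n)$. The minimax risk for $f$ is of the order \eqref{headline}, and that for $\Lambda$ is of order $\min\{1,\,N^{-1}+n^{-1}+N^2n^{-2\nu}\}$. In particular, the following holds for $f$.
\begin{itemize}
\item[(i)] If $N\le n$, the risk is of order $N^{-2s/\nu}$, and knowledge of the kernel would not improve this rate.
\item[(ii)] If $n\le N\le n^{\nu-a/\nu}$, the risk is of order $n^{-2s/\nu}$, the smallest possible with $n$ frames.
\item[(iii)] For larger $N$ the risk increases with the dose, and it is bounded away from zero when $N\ge n^\nu$.
\end{itemize}
\end{corollary}

For example, if $s=2$ and $r=1$, the best risk is of order $n^{-4/5}$. It is attained for $n\le N\le n^{23/5}$, and estimation fails at $N=n^5$.

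\begin{remark}{\rm
The threshold has a simple explanation. Within $\cG$, the kernel may oscillate from frame to frame with amplitude $n^{-a}$. This changes the expected number of arrivals per frame by $Nn^{-a-1}$, whereas the Poisson standard deviation is $\sqrt{N/n}$. The squared ratio of the two is $N/n^\nu$. The last term in \eqref{etaexp} reflects a conflict between two needs: measurement noise calls for long blocks, and long blocks let more of the mean curve through.}
\end{remark}

\begin{remark}{\rm
We measure smoothness in $L^4$ because the estimator squares what remains of the mean curve, and this square must be controlled in $L^2$. Theorem \ref{th:upper} applies in particular to functions with bounded derivatives.}
\end{remark}

\section{Application: perfusion imaging without an arterial input function}\label{sec:dce}

In a DCE experiment, $X(t)$ is the amount of contrast agent in a voxel, and $Ng$ is the inflow into that voxel. Suppose that this inflow is $\beta$ times a dispersed copy of the arterial curve, where $\beta$ is the tissue blood flow. Dispersion preserves area. Hence, once the bolus has passed, $\beta$ equals $N\Lambda$ divided by the area under the arterial curve. The estimator $\hat\Lambda$ thus yields the flow without deconvolution and without a model of the dispersion.

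Corollary \ref{cor:cons} also marks the limits of the approach. When the particles are molecules, $\sigma$ typically exceeds $\sqrt{N}$ by many orders of magnitude, and the kernel has to be measured. The favourable regime is that of discrete tracers, such as microbubbles or labelled cells. It also covers other settings in which only an occupancy is recorded, such as a hospital ward during an epidemic.

Images often contain a homogeneous region, which provides $m\ge2$ independent curves with the same $g$ and $F$. The difference of two such curves has mean zero, so the upper limit on the dose disappears. Moreover, a fluctuation of the inflow at time $t$ is still present at time $t+\tau$ in proportion $f(\tau)$, whatever the kernel is. This is the nonstationary form of the covariance method for queues.

Let $K\ge16$ and form the blocks of Section \ref{sec:blocks} with $w=K$. For the difference of two curves, put $\bar y_{-1}=0$ and
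\[
T_k=\sum_{j=0}^{\lceil 1/(4\ell)\rceil}(\bar y_j-\bar y_{j-1})\,\bar y_{j+k},\qquad 1\le k\le\lceil 1/(2\ell)\rceil .
\]
Let $\bar T_k$ be the average of $T_k$ over $\lfloor m/2\rfloor$ disjoint pairs of curves. On $[(k-1)\ell,k\ell)$, let $\check f$ be $\bar T_k/\bar T_1$ truncated to $[0,1]$, with $\check f=0$ if $\bar T_1=0$.

\begin{theorem}\label{th:many}
Let $F$ be any distribution function on $[0,\infty)$, and let $g$ be any measurable function with $0\le g\le L$ and $\int_0^{1/4}g\ge1/L$. Then, with $C$ depending only on $L$,
\[
\EE\int_0^{1/2}(\check f-f)^2\le C\Big[\frac1m+\frac1K+F(3/K)^2\Big].
\]
\end{theorem}

Here the kernel may be delayed by an unknown amount, discontinuous, or infinitely flat at its onset. Its order $r$, which governs the rate for deconvolution of the mean, plays no role.

\section{Discussion}\label{sec:disc}

In the regression model of Laplace deconvolution, the kernel is indispensable. In the particle model from which that regression is derived, it can be read from the same curve as the signal. We have determined how accurately this can be done. The answer involves three limits: the number of particles, the number of frames at which their fluctuations can be seen, and the roughness of the mean curve. The last one creates an optimal range of doses, which has no counterpart when the kernel is known.

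Our results have restrictions. The design is equispaced, and the signal produced by one particle and the level $\sigma$ are taken as known. The estimator \eqref{est} uses $s$, $r$ and $L$, and we have not studied adaptation to them. In Theorems \ref{th:upper} and \ref{th:lower} the onset of the inflow is at time zero, as in Comte {\it et al.} (2017). We do not claim that Theorem \ref{th:many} is optimal. Finally, the method relies on Poisson arrivals, and extra variability of the inflow at the scale of the blocks would bias it.

\section{Proofs}\label{sec:proofs}

We describe a particle by its arrival time $x\in[0,1]$ and its exit time $z$, with $z=\infty$ if it is still present at time $1$. The pairs $(x,z)$ form a Poisson process, whose intensity we denote by $N\Gamma$. Under $\Gamma$, the variable $x$ has density $g$, and $z$ has density $d$ on $[0,1]$. Furthermore,
\begin{equation}\label{count}
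X(t_i)=\sum_{(x,z)}\big(1\{t_i\ge x\}-1\{t_i\ge z\}\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:eta}}

For $w\le n\wedge N$ one has $H(w)\ge1/K$ and $D(w)\ge N/n^\nu$. The last term of \eqref{etaexp} is the common value of the decreasing function $D(w)$ and the increasing function $(w^3/\omega^4)^\gamma$ at the point where they cross. For every $w$, it therefore lies between their minimum and their maximum. This proves the lower bound in \eqref{etaexp}.

The upper bound is trivial if $K\le1$. For $K>1$ it follows from the claim that one of three alternatives holds:
\begin{itemize}
\item[(a)] $\eta_\gamma\le4K^{-\gamma}$;
\item[(b)] $N\ge n^{\nu-1/2}$ and $\eta_\gamma\le2D(n)$;
\item[(c)] $K=\omega$, and some $w\in[\omega,n]$ satisfies $N\ge w^{\nu-1/2}$ and $\eta_\gamma\le2D(w)\le4(w^3/\omega^4)^\gamma$.
\end{itemize}
Indeed, $H(K)\le2/K$, so (a) holds if $D(K)\le H(K)^\gamma$. Otherwise, let $w$ be the first point of $[K,n\wedge N]$ at which $D(w)=H(w)^\gamma$, or let $w=n\wedge N$ if there is none. Then $D(w)\ge H(w)^\gamma\ge w^{-1/2}$. Hence $N\ge w^{\nu-1/2}>w$ and $\eta_\gamma\le2D(w)$. If $w=n$, we have (b). If not, then $w<n\wedge N$, so that $K=\omega\le w$ and $D(w)=H(w)^\gamma\le(2w^3/\omega^4)^\gamma$. This is (c). \qed

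\subsection{Proof of Proposition \ref{prop:UV}}

{\bf Smoothness.} One has $d^{(r)}=g^{(r-1)}(0)F'+g^{(r)}*F'$. Both $F'$ and $g^{(r)}$ are bounded in $W^{s-1,4}$, and this space is stable under convolution on $[0,1]$. Hence $\|d\|_{a,4}\le C$ and $\|q\|_{a+1,4}\le C$. In particular, $g$, $d$ and $F$ are H\"older continuous with exponent $3/4$.

\medskip\noindent{\bf Bias.} The function $\kappa_j$ is bounded by $2^{a+1}$ and vanishes outside $I_j=[j\ell,(j+a+2)\ell]$. It is at least $1/2$ on half of the last block of $I_j$, so $\lambda\asymp1$. Put $\kappa_j(\infty)=0$. By \eqref{count},
\[
Z_j=\sum_{(x,z)}\phi_j(x,z)+\sigma\sum_i\alpha_{ji}\varepsilon_i,\qquad \phi_j(x,z)=\kappa_j(x)-\kappa_j(z).
\]
The variance of the first sum is
\[
N\int\kappa_j^2\,(g+d)-2N\int\kappa_j(x)\kappa_j(z)\,d\Gamma .
\]
The last integral is at most $C\ell F((a+2)\ell)\le C\ell^{7/4}$ in absolute value. Consequently,
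\[
\EE U_j=(g+d)(j\ell)+O(\ell^{3/4})+D_j,\qquad D_j=\frac{(\EE Z_j)^2}{N\lambda\ell}.
\]
The filter annihilates polynomials of degree $a$, so Taylor's formula gives $|\EE Z_j|\le CN\ell^a\int_{I_j}|q^{(a+1)}|$. By H\"older's inequality,
\begin{equation}\label{drift}
\ell\sum_jD_j^2\le CN^2\ell^{4a+2}\|q^{(a+1)}\|_4^4\le CD(w)^2 .
\end{equation}
Also, $\EE V_j$ is a weighted average of $q'$ over $[j\ell,(j+2)\ell]$. Thus
\begin{equation}\label{bias}
\|\EE U-(g+d)\|_2+\|\EE V-(g-d)\|_2\le C\big[w^{-3/4}+D(w)\big].
\end{equation}

\medskip\noindent{\bf Variance.} Let $u=w^2/\omega^2$, so that $wH(w)=1+u^2$. The intervals $I_j$ have bounded overlap, and $g+d$ is bounded. Hence the covariance matrix $\Sigma$ of $(Z_j)$ has spectral norm
\begin{equation}\label{sigma}
\|\Sigma\|\le C(N\ell+\sigma^2/b)\le CN\ell(1+u).
\end{equation}
The same bound holds for $(\Delta\bar y_j)$. Write $\tilde Z_j=Z_j-\EE Z_j$. The formula for the cumulants of Poisson sums gives
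\[
\Cov(\tilde Z_j^2,\tilde Z_k^2)=2\Sigma_{jk}^2+N\int\phi_j^2\phi_k^2\,d\Gamma .
\]
Since $\sum_k\Sigma_{jk}^2\le\|\Sigma\|^2$, it follows that for any real $v_j$
\[
\Var\Big(\sum_jv_j\tilde Z_j^2\Big)\le C\big(\|\Sigma\|^2+N\ell\big)|v|^2 .
\]
By \eqref{sigma}, the term that is linear in $\tilde Z$ satisfies
\[
\Var\Big(\sum_jv_j(\EE Z_j)\tilde Z_j\Big)\le C(N\ell)^2(1+u)\sum_jv_j^2D_j .
\]
Now $N\ell\ge1/2$ and $(1+u)D_j\le(1+u)^2+D_j^2$. Therefore
\begin{equation}\label{var}
\Var\Big(\sum_jv_jU_j\Big)+\Var\Big(\sum_jv_jV_j\Big)\le C\sum_jv_j^2\big[wH(w)+D_j^2\big].
\end{equation}

Taking $v_j$ equal to the length of $B_j$ and using \eqref{drift} and \eqref{bias} gives \eqref{riskL}.

Next let $(e_k)$ be an orthonormal basis of the range of $P_h$. Then $\sum_ke_k(t)^2\le C/h$, so that $\sum_k(\int_{B_j}e_k)^2\le C\ell^2/h$. Apply \eqref{var} with $v_j=\int_{B_j}e_k$ and sum over $k$. The integrated variances of $P_hU$ and $P_hV$ are at most
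\[
C\big[H(w)/h+(\ell/h)D(w)^2\big].
\]
Finally, $\|P_h(g\pm d)-(g\pm d)\|_2\le Ch^a$. Since $h\asymp H(w)^{1/\nu}$ and $h\ge\ell$, these bounds and \eqref{bias} yield \eqref{riskUV}. \qed

\subsection{Proof of Theorem \ref{th:upper}}

If the minimizing $w$ is less than $a+2$, or if $\eta_\gamma=1$, then $\eta_\gamma\asymp1$ and there is nothing to prove. Otherwise the bound for $\hat\Lambda$ is \eqref{riskL}.

Put $\delta=\|\hat g-g\|_2+\|P_hV-q'\|_2$. Projection onto the convex set $\cG$ does not increase the distance to $g$, so $\EE\delta^2\le C\eta_{a/\nu}^2$ by \eqref{riskUV}. For every $v\in L^2$ one has $\|(v*f)'\|_2=\|v-v*F'\|_2\le2\|v\|_2$. Hence $\|(\hat g*f)'-P_hV\|_2\le2\delta$, and the definition of $\hat f$ gives
\[
\big\|\big(\hat g*(\hat f-f)\big)'\big\|_2\le4\delta .
\]
Let $v=J^{r-1}(\hat f-f)$. The function in the last display equals $\hat g^{(r-1)}(0)\,v+\hat g^{(r)}*v$. Choose $\rho=\rho(L)$ so large that $\|e^{-\rho t}\hat g^{(r)}\|_1\le L\rho^{-3/4}\le1/(2L)$. Young's inequality with the weight $e^{-\rho t}$ then shows that $\|v\|_2\le C\delta$.

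The derivatives of $v$ up to order $a$ are bounded in $L^2$. The interpolation inequality for intermediate derivatives now gives
\[
\|\hat f-f\|_2=\|v^{(r-1)}\|_2\le C\|v\|_2^{1-(r-1)/a}\le C\delta^{s/a}.
\]
Since $s\le a$, Jensen's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:prooflower}

{\bf The plain family.} Let $g_0(t)=t^{r-1}/(r-1)!$. Fix a smooth distribution function $F_0$ on $[0,1]$ with $F_0(0)=0$ and $0\le F_0'\le1$, such that $F_0'=0$ on $[0,0.5]$ and $F_0'=1$ on $[0.6,1]$. The remaining mass lies beyond $1$. Then $f_0=1-F_0\ge1/2$.

Let $\cB$ be the cardinal B-spline of degree $a+1$. It is a probability density of class $C^a$ with support $[0,a+2]$. Let $h\le h_0$ be a power of two, where $h_0=h_0(a)$ is a small power of two. Choose $M\asymp1/h$ functions $\psi_1,\dots,\psi_M$ of the form $\cB(t/h-k)$, $k\in\mathbb Z$, with non-overlapping supports in $[0.82,0.88]$. For $0<\tau\le h^a$ and $\theta\in[0,1]^M$, put
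\[
\psi_\theta=c_*\tau\sum_{k=1}^M\theta_k\psi_k,\qquad
g_\theta=g_0+\psi_\theta,\qquad f_\theta=f_0-\psi_\theta^{(r-1)},
\]
where $c_*$ is a small constant. All derivatives of $\psi_\theta$ up to order $a$ are bounded by $Cc_*$. Hence $g_\theta\in\cG$ and $f_\theta\in\cF$ if $L\ge L_0$. All these pairs have the same mean curve $g_0*f_0$.

\medskip\noindent{\bf A finer scale.} We need probability densities $\varphi_l$ on $I=[0.8,1]$ and coefficients $\chi_l(\theta)\ge0$, linear in $\theta$, with the following property: $\sum_l\chi_l(\theta)\varphi_l$ and $\psi_\theta$ have the same integral over each sampling cell $(t_{i-1},t_i]$. We use one of two systems.

\begin{itemize}
\item {\it Cells.} Here $w=n$. For each cell that meets $[0.82,0.88]$, let $\varphi_l$ be a fixed smooth density rescaled to the interior of that cell. Let $\chi_l$ be the integral of $\psi_\theta$ over the cell. These cells lie in $I$ because $n\ge50$. We set $\Omega=0$.
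\item {\it Splines.} Here $w$ is a power of two with $1/h\le w\le n$, and we require $\omega\le2w$ and $\omega\le N$. Let $\varphi_l(t)=w\cB(wt-l)$. By the refinement equation (de Boor, 2001), each $\psi_k$ is a combination, with coefficients in $[0,1]$, of those $\cB(wt-l)$ whose supports lie in its own. This defines $\chi_l$. We set $\Omega=\omega^2/w^{3/2}$.
\end{itemize}
In both systems, each support has length at most $C/w$ and meets at most $C$ others. Moreover,
\begin{equation}\label{system}
\|\varphi_l^{(j)}\|_\infty\le Cw^{j+1}\ \ (j\le a),\qquad
\chi_l\le Cc_*\tau/w,\qquad
\sum_l\Big(\frac{\partial\chi_l}{\partial\theta_k}\Big)^2\le Cc_*^2\tau^2h/w .
\end{equation}

\medskip\noindent{\bf The masked family.} Keep $f_\theta$, and replace the kernel by the random function
\[
g_\theta=g_0+\psi_\theta+\xi,\qquad \xi=\frac1N\sum_l(Q_l-\mu_l)\varphi_l,\qquad
\mu_l=2N\big[\chi_l(1,\dots,1)-\chi_l(\theta)\big],
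\]
where the $Q_l$ are independent Poisson variables with means $\mu_l\ge0$. By \eqref{system}, $\xi\ge-Cc_*$, so $g_\theta$ is always bounded below on $I$ by a positive constant $c_1$. The law of the data under $\theta$ is now a mixture over the $Q_l$.

The following lemma is proved in Section \ref{sec:prooflemma}.

\begin{lemma}\label{lem:key}
If $\theta$ and $\theta'$ differ in one coordinate, the total variation distance between the corresponding laws of the data is at most $Cc_*(1+\tau\sqrt h\,S)$, where one may take
\begin{itemize}
\item[(i)] $S=\sqrt N$ in the plain family, also when the kernel is kept equal to $g_0$;
\item[(ii)] $S=\sqrt w+\Omega$ in the plain family;
\item[(iii)] $S=1+\Omega$ in the masked family, provided that $N\ge w^2$.
\end{itemize}
\end{lemma}

\noindent{\bf Choice of the parameters.} Let $\eta\in(0,1]$ be a target value. For the estimation of $f$, put $\gamma=a/\nu$, let $h$ be the largest power of two not exceeding $h_0\eta^{1/a}$, and let $\tau=h^a$. For the estimation of $\Lambda$, put $\gamma=1/2$, $h=h_0$ and $\tau=h_0^a\eta$, and use one bump only ($M=1$). In both cases $\tau\asymp\eta$ and $\tau^2h\le\eta^{1/\gamma}$.

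Suppose that $\tau^2hS^2\le C$. For small $c_*$, the distances in Lemma \ref{lem:key} are then at most $1/2$. If $\theta$ is uniform on $\{0,1\}^M$, any rule $\tilde\theta$ errs in each coordinate with probability at least $1/4$. This is Assouad's argument; see Tsybakov (2009).

Suppose also that, outside an event of probability $1/8$, one has $g_\theta\in\cG$ and, in the case of $\Lambda$, $|\int\xi|\le c_*\tau h/4$. This is automatic in the plain family, where $\xi=0$. The expected number of errors outside that event is at least $M/8$.

Given $\tilde f$, choose $\tilde\theta_k$ by least squares on the support of $\psi_k$. Each error costs at least $\frac14\|c_*\tau\psi_k^{(r-1)}\|_2^2\asymp h^{2s+1}$ in squared loss. The maximal risk is therefore at least $ch^{2s}\asymp\eta^{2s/a}$. Given $\tilde\Lambda$, choose the nearer of the two values of $\int(g_0+\psi_\theta)$, which are $c_*\tau h$ apart. An error implies $|\tilde\Lambda-\Lambda|\ge c_*\tau h/4$, so the maximal risk is at least $c\eta^2$. It remains to find admissible targets $\eta$.

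\medskip\noindent{\bf The target $\eta=\min(1,K^{-\gamma})$.} We use the plain family. If $K=N$, apply (i). If $K=n$, apply (ii) with cells. If $K=\omega$, let $w$ be the smallest power of two that is at least $\max(\omega,1/h)$. Apply (ii) with splines if $w\le n$, and with cells otherwise. In every case $S^2\le C(K+1/h)$, so that $\tau^2hS^2\le C$.

The same argument, with (i) and $\eta=N^{-a/\nu}$, proves the statement about a known kernel.

\medskip\noindent{\bf The target $\eta=\eta_\gamma$.} The previous step proves the theorem if alternative (a) in the proof of Lemma \ref{lem:eta} holds. It also does so if $K$ is less than any given constant $K_0$. Assume then that $K\ge K_0$ and that (b) or (c) holds. We use the masked family.

In case (b) we take cells. In case (c) we take splines, with $w$ rounded down to a power of two. This is allowed for large $K_0$, because $w\ge K/2$ and $h\ge cK^{-1/\nu}$. In both cases
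\[
N\ge w^{\nu-1/2}\ge w^2,\qquad \tau\le CD(w),\qquad \eta^{1/\gamma}\Omega^2\le C .
\]
Hence (iii) applies, and $\tau^2hS^2\le C$.

It remains to bound the exceptional event. One has $\EE(Q_l-\mu_l)^4=\mu_l+3\mu_l^2$ and $\mu_l\le Cc_*N\tau/w$. By \eqref{system},
\[
\EE\|\xi^{(a)}\|_4^4\le C\,\frac{w^{4a+4}}{N^4}\max_l(\mu_l+\mu_l^2)
\le Cc_*\bigg[\frac{\tau}{D(w)}\,\frac{w^{\nu+1}}{N^2}+\frac{\tau^2}{D(w)^2}\bigg]\le Cc_* .
\]
Since $\xi$ vanishes near zero, its lower derivatives are controlled by $\xi^{(a)}$. For small $c_*$, Markov's inequality shows that $g_\theta\in\cG$ with probability at least $15/16$.

In the case of $\Lambda$, one has $\Var(\int\xi)=N^{-2}\sum_l\mu_l\le2c_*\tau h/N$. Therefore $|\int\xi|>c_*\tau h/4$ with probability at most $32/(c_*\tau hN)$. Here $\tau\ge cK^{-1/2}$ and $N\ge K$, so this probability is at most $1/16$ when $K_0$ is large. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:prooflemma}

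We use three facts about a Poisson process $\Pi$ with finite intensity $\mathfrak m$; see Last and Penrose (2017). Let $\Phi$ be a bounded functional, and let $\nabla_p\Phi$ be its increment when the point $p$ is added.

\begin{itemize}
\item[(P1)] For bounded $k$, $\ \EE\big[\Phi(\Pi)\sum_{p\in\Pi}k(p)\big]=\int k(p)\,\EE\Phi(\Pi+\delta_p)\,\mathfrak m(dp)$.
\item[(P2)] For bounded $\varphi$ and $j\ge1$, the Wiener--It\^o integral $I_j$ of $\varphi^{\otimes j}$ is centered and depends only on the points in the support of $\varphi$. It satisfies $\EE I_j^2=j!\,(\int\varphi^2d\mathfrak m)^j$ and
\[
\EE[\Phi I_j]=\int\varphi(p_1)\cdots\varphi(p_j)\,\EE[\nabla_{p_1}\cdots\nabla_{p_j}\Phi]\,d\mathfrak m^{\otimes j}.
\]
\item[(P3)] If $\mathfrak m$ is an affine function of a parameter, with derivative $\dot{\mathfrak m}$, then the derivative of $\EE\Phi$ is $\int\EE[\nabla_p\Phi]\,\dot{\mathfrak m}(dp)$.
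\end{itemize}

Let $y\in\mathbb R^n$ be the data, and fix a measurable $\Phi:\mathbb R^n\to[-1,1]$. A dot denotes the derivative in the coordinate in which $\theta$ and $\theta'$ differ. It suffices to bound the derivative of $\EE\Phi(y)$ by $Cc_*(1+\tau\sqrt h\,S)$ along the segment from $\theta$ to $\theta'$.

\medskip\noindent{\bf Step 1. The particles affected by $\theta$.} Let $c_0=\int_0^{0.2}g_0$, and let $G(dx)=g_0(x)\,dx/c_0$ on $[0,0.2]$. Let $\pi$ be Lebesgue measure on $I$ together with a mass $1/2$ at $\infty$. The parameter acts on two groups of particles only.

{\it Late} particles have $x\in I$. They all have $z=\infty$, because $f_\theta=1$ on $[0,0.5]$. Their intensity is $Ng_\theta(x)\,dx$.

{\it Early} particles have $x\le0.2$ and $z\in I\cup\{\infty\}$. Their intensity is the sum of a fixed measure, which is at least $Nc_0\,G\otimes\pi$, and of $Nc_0\,k_\theta\,G\otimes\pi$, where
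\[
k_\theta(x,z)=\psi_\theta^{(r)}(z-x)\quad(z\in I),\qquad k_\theta(x,\infty)=-2\psi_\theta^{(r-1)}(1-x).
\]
Convolution with $g_0$ is the operator $J^r$. Therefore
\begin{equation}\label{marg}
\int k_\theta(x,z)\,\pi(dz)=0,\qquad
c_0\int k_\theta(x,z)\,G(dx)=
\begin{cases}\psi_\theta(z),&z\in I,\\ -2\int\psi_\theta,&z=\infty.\end{cases}
\end{equation}

For small $c_*$ one has $|k_\theta|\le1/2$ and $g_\theta\ge c_1$ on $I$. We may thus realize the particles as a superposition of three independent processes:
\begin{itemize}
\item a Poisson process $\Pi_1$ of late particles, with intensity $c_1N\,dx$;
\item a Poisson process $\Pi_0$ of early particles, with intensity $\frac12Nc_0\,G\otimes\pi$;
\item a remainder, which carries all the dependence on $\theta$ and on the $Q_l$.
\end{itemize}
Split $\Pi_0$ into its independent parts $\Pi_2$, where $z\in I$, and $\Pi_3$, where $z=\infty$.

\medskip\noindent{\bf Step 2. The derivative.} Define commuting shift operators by
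\[
(A_x\Phi)(y)=\Phi\big(y+(1\{t_i\ge x\})_{i\le n}\big),\qquad A_\infty=1,\qquad W=\int A_x\,G(dx).
\]
By \eqref{count}, adding the particle $(x,z)$ replaces $\Phi$ by $A_xA_z^{-1}\Phi$. Put $k^\circ(x,z)=\dot k(x,z)-\int\dot k(x',z)\,G(dx')$. By \eqref{marg}, $k^\circ$ integrates to zero in each variable. By (P3) and \eqref{marg}, the derivative of $\EE\Phi(y)$ in the plain family is $\EE[(R+R^\circ)\Phi(y)]$, where
\begin{equation}\label{R}
R=N\int\dot\psi(x)\big(A_x-1+WA_x^{-1}-W\big)\,dx,\qquad
R^\circ=Nc_0\iint k^\circ A_xA_z^{-1}\,dG\,d\pi .
\end{equation}
If the kernel is kept equal to $g_0$, the term $A_x-1$ is absent.

We say that an operator $T$ has {\it weight} $\zeta$ if $\EE[T\Phi(y)]=\EE[\Phi(y)\zeta]$ for all bounded $\Phi$. In that case $|\EE[T\Phi(y)]|\le\|\zeta\|$, where $\|\zeta\|^2=\EE\zeta^2$.

\medskip\noindent{\bf Step 3. The pairing of arrivals with departures.} By (P1), the operator $R^\circ$ has weight $2\sum_{\Pi_0}k^\circ$. Given that $\Pi_0$ has $p\ge1$ points $(x_i,z_i)$, all $2p$ coordinates are independent. By \eqref{count}, the data depend on them only through the two unordered lists $\{x_i\}$ and $\{z_i\}$. This is a broken sample in the sense of Bai and Hsing (2005).

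Given the two lists, the pairing is uniform. We may therefore replace the weight by its conditional expectation
\[
\frac2p\sum_{i,j=1}^pk^\circ(x_i,z_j).
\]
The $p^2$ terms are orthogonal, because $k^\circ$ integrates to zero in each variable. Hence, whatever the value of $N$,
\begin{equation}\label{pairing}
|\EE[R^\circ\Phi(y)]|\le C\|k^\circ\|_{L^2(G\otimes\pi)}\le C\|\dot\psi^{(r)}\|_2\le Cc_*\tau h^{1/2-r}\le Cc_* .
\end{equation}

\medskip\noindent{\bf Step 4. Proof of (i).} Write $WA_x^{-1}-W=(WA_x^{-1}-1)-(W-1)$. Then $R$ is a sum of three integrals of first-order increments, on $\Pi_1$, $\Pi_2$ and $\Pi_3$ respectively. By (P2) with $j=1$, each has a weight of norm at most $C\sqrt N\|\dot\psi\|_2\le Cc_*\tau\sqrt{hN}$. Together with \eqref{pairing}, this proves (i).

\medskip\noindent{\bf Step 5. Elementary weights.} Put $A_l^\pm=\int\varphi_l(x)A_x^{\pm1}\,dx$ and
\[
\alpha_l=A_l^+-1,\qquad \delta_l=WA_l^--1,\qquad E_l=A_l^+A_l^--1 .
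\]
The operator $A_x$ depends only on the sampling cell that contains $x$. We may thus replace $\dot\psi$ in \eqref{R} by $\sum_l\dot\chi_l\varphi_l$, which gives $R=N\sum_l\dot\chi_l\,[\alpha_l+\delta_l-(W-1)]$. Expanding the products verifies the identity
\begin{equation}\label{identity}
\alpha_l+\delta_l-(W-1)=-\alpha_l\delta_l+WE_l .
\end{equation}

By (P2) and \eqref{system}, we have the following centered weights:
\begin{itemize}
\item $\alpha_l^j$ has a weight depending on $\Pi_1$, of norm at most $\sqrt{j!}\,(Cw/N)^{j/2}$;
\item $\delta_l$ has a weight depending on $\Pi_2$, of norm at most $C\sqrt{w/N}$;
\item $W-1$ has a weight depending on $\Pi_3$, of norm at most $C/\sqrt N$.
\end{itemize}
In particular, $W$ has a weight of norm at most $C$.

For cells, $E_l=0$. For splines, $A_l^+A_l^-$ is the average of the shifts by the random vector $v=(1\{t_i\ge x\}-1\{t_i\ge x'\})_i$, where $x$ and $x'$ are independent with density $\varphi_l$. The law of $v$ is symmetric, and
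\[
|v|^2/\sigma^2\le Cn/(w\sigma^2)=C\omega^2/(Nw)\le C .
\]
Shifting the Gaussian errors shows that $E_l$ has the centered weight
\[
\EE_v\exp\big(\langle v,\varepsilon\rangle/\sigma-|v|^2/(2\sigma^2)\big)-1 .
\]
With $v'$ an independent copy of $v$, its second moment is $\EE\cosh(\langle v,v'\rangle/\sigma^2)-1$. In both systems, therefore, $E_l$ has a weight depending on $\varepsilon$, of norm at most $C\Omega\sqrt w/N$.

The ingredients $\Pi_1,\Pi_2,\Pi_3,\varepsilon$ are independent, and each weight formula holds conditionally on everything except its own ingredient. Consequently, a product of operators attached to different ingredients has the product of their weights as a weight, and the norms multiply.

The weights of $\alpha_l^j$ and $E_l$ depend only on the particles and the errors located in the support of $\varphi_l$. Let $T_l$ be a product as above that contains one of these factors, and let $\zeta_l$ be its weight. Then $\zeta_l$ and $\zeta_{l'}$ are orthogonal when the two supports are disjoint. By \eqref{system},
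\begin{equation}\label{sum}
\Big|\EE\Big[N\sum_l\dot\chi_lT_l\Phi(y)\Big]\Big|\le Cc_*\tau\sqrt h\ \frac{N}{\sqrt w}\,\max_l\|\zeta_l\| .
\end{equation}

\medskip\noindent{\bf Step 6. Proof of (ii).} The two terms on the right of \eqref{identity} have weights of norm at most $Cw/N$ and $C\Omega\sqrt w/N$. Now \eqref{sum} and \eqref{pairing} give (ii).

\medskip\noindent{\bf Step 7. Proof of (iii).} In the masked family the means $\mu_l$ also vary, with $\dot\mu_l=-2N\dot\chi_l$. They act in two ways.

First, the derivative in $\mu_l$ of an expectation over $Q_l$ is the expected increment when $Q_l$ is raised by one. Raising $Q_l$ by one adds a Poisson number, with mean one, of late particles with density $\varphi_l$. This is the operator $e^{\alpha_l}$. Second, the centering $-\mu_l\varphi_l$ of the intensity contributes $-\alpha_l$, by (P3).

Hence the derivative of $\EE\Phi(y)$ is given by the operator $R^\circ+N\sum_l\dot\chi_lM_l$, where
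\[
M_l=-\alpha_l\delta_l+WE_l-2\big(e^{\alpha_l}-1-\alpha_l\big)
=-\alpha_l(\alpha_l+\delta_l)+WE_l-2\sum_{j\ge3}\frac{\alpha_l^j}{j!}.
\]
Apply \eqref{identity} once more, this time to $\alpha_l+\delta_l$. The second-order terms of size $w/N$ cancel, and
\[
M_l=-\alpha_l(W-1)+\alpha_l^2\delta_l+(1-\alpha_l)WE_l-2\sum_{j\ge3}\frac{\alpha_l^j}{j!}.
\]
Since $w\le N$, these four terms have weights of norm at most
\[
C\sqrt w/N,\qquad C(w/N)^{3/2},\qquad C\Omega\sqrt w/N,\qquad C(w/N)^{3/2},
\]
respectively. The condition $N\ge w^2$ gives $(w/N)^{3/2}\le\sqrt w/N$. Now \eqref{sum} and \eqref{pairing} give (iii). \qed

\subsection{Proof of Theorem \ref{th:many}}

For $t''\le t'\le t$, counting the particles present at both times gives
\[
\Cov\big(X(t')-X(t''),X(t)\big)=N\int_{t''}^{t'}g(x)f(t-x)\,dx .
\]
In this proof, let $\kappa_j$ be the function associated with the filter $\bar y_j-\bar y_{j-1}$ as in Section \ref{sec:blocks}. It is nonnegative and vanishes outside $[(j-1)\ell,(j+1)\ell]$. The sum of the $\kappa_j$ that occur in $T_k$ is at most one, and it equals one on $[0,1/4]$. Hence $\Lambda'=\int g\sum_j\kappa_j$ lies in $[1/L,L]$.

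The two factors in each term of $T_k$ involve different errors $\varepsilon_i$. Therefore
\[
\EE T_k=2N\Lambda'f_k,\qquad\text{where}\quad f((k+2)\ell)\le f_k\le f((k-1)\ell).
\]

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of the centered vectors $(\bar y_j-\bar y_{j-1})_j$ and $(\bar y_{j+k})_j$, and let $\Sigma_{12}$ be their cross-covariance. The outflow is bounded by $L$ for every $F$, and $w\le\omega$. As in \eqref{sigma}, it follows that $\|\Sigma_1\|\le CN\ell$ and $\Tr\Sigma_2\le CN/\ell$.

The variance of $T_k$ equals $\Tr(\Sigma_1\Sigma_2)+\Tr(\Sigma_{12}^2)$ plus a sum of fourth cumulants. Each trace is at most $\|\Sigma_1\|\Tr\Sigma_2\le CN^2$. A single particle contributes at most $2$ to $\sum_j|\bar y_j-\bar y_{j-1}|$ and at most $1$ to each $|\bar y_{j+k}|$, so the sum of cumulants is at most $CN$. Thus $\Var(\bar T_k/N)\le C/m$.

We may assume that $F(3/K)\le1/2$, since otherwise the claim is trivial. Then $f_1\ge1-F(3/K)\ge1/2$ and $\EE\bar T_1/N\ge1/L$. Distinguish whether or not $\bar T_1$ deviates from its mean by more than half of that mean. In both cases the truncated ratio differs from $f_k$ by at most
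\[
C\big(|\bar T_k-\EE\bar T_k|+|\bar T_1-\EE\bar T_1|\big)/N+2F(3/K).
\]
Finally, $f$ is monotone with values in $[0,1]$, so
\[
\sum_k\int_{(k-1)\ell}^{k\ell}(f_k-f)^2\le\ell\sum_k\big[f((k-1)\ell)-f((k+2)\ell)\big]\le3\ell\le3/K .
\]
The last two bounds and the variance bound prove the theorem. \qed

\end{document}
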